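\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\IND}{\mathbf{1}}
\newcommand{\Lset}{\mathcal{L}}
\newcommand{\Pset}{\mathcal{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\reach}{\rightsquigarrow}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{Counting the leaves of subtractive random forests\\ with two or more choices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the recommendation model of Calvillo, Devroye and Lugosi, each positive integer points to $k\ge2$ smaller integers, at independent distances distributed as $Z$. The quality of the $n$-th recommendation depends on the number $\Lambda_n$ of non-positive integers, or leaves, reached from $n$. We show that $\Lambda_n\to\infty$ in probability if and only if $\E Z=\infty$, which removes a summability hypothesis from their theorem. For aperiodic $Z$ with infinite mean, we show that the rightmost leaf is tight if and only if $\Lambda_n/\E\min(Z,n)\to k\rho$ in probability, where $\rho>0.79$ is a survival probability. Both properties hold if $\E Z^\epsilon<\infty$ for some $\epsilon\in(0,1)$ and $\E[Z\IND_{Z\le n}]\ge(8/\epsilon)\log n$ for large $n$. This covers all regularly varying tails with exponent in $(0,1)$. Both properties can fail when $8/\epsilon$ is replaced by a small positive constant.
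\end{abstract}

\section{Introduction}

A recommendation system that draws its suggestions from a user's history has to keep the good topics already found while still bringing in new ones. Calvillo, Devroye and Lugosi \cite{CDL} proposed a simple model of this trade-off. At each step the system goes back in time by several independent random delays, and the user takes the best of the topics found there. For a large class of delays with infinite mean, they proved that the number of topics competing for the $n$-th recommendation tends to infinity.

Their work leaves three questions open. For the heaviest tails, divergence is proved only under an extra hypothesis. The growth rate of the number of topics is not determined. Finally, their table of results has one empty entry, which asks whether the most recent initial topics stay within reach when the tails are heavy. We remove the extra hypothesis, show that the last two questions are closely tied, and answer both for a wide class of distributions.

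\subsection{The $k$-choice model}

Fix $k\ge2$ and a random variable $Z$ with values in $\{1,2,\dots\}$. Write
\[
q_i=\PP(Z=i),\quad p_i=\PP(Z\ge i),\quad
\mu_n=\sum_{i=1}^n p_i=\E\min(Z,n),\quad m_n=\sum_{i=1}^n iq_i .
\]
We call $Z$ \emph{aperiodic} if its support has greatest common divisor $1$. Let $Z_x^{(j)}$, for $x\in\Z$ and $1\le j\le k$, be independent copies of $Z$, and draw an edge from $x$ to each $x-Z_x^{(j)}$. We write $x\reach y$ if $x=y$ or a directed path leads from $x$ to $y$, and we set
\[
T_n=\{x:n\reach x\},\qquad D_x=\{n:n\reach x\}.
\]
The non-positive integers are the topics, or \emph{leaves}. For $n\ge1$, let $\Lset_n$ be the set of leaves that receive an edge from a positive vertex of $T_n$. Edges out of leaves do not affect $\Lset_n$, and are included only to make the graph translation invariant. We study the number of leaves and the rightmost leaf,
\[
\Lambda_n=|\Lset_n|,\qquad R_n=\max\Lset_n .
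\]

If topic $i$ has preference value $U_i$, smaller values being better, then the topic chosen at time $n$ has value $V_n=\min_{i\in\Lset_n}U_i$. Suppose that the $U_i$ are i.i.d.\ uniform on $[0,1]$ and independent of the graph. The system is then called weakly or strongly consistent if $\Lambda_n\to\infty$ in probability or almost surely, respectively. When instead $U_0<U_{-1}<\cdots$, weak consistency means that $(R_n)$ is tight.

Following \cite{CDL}, the tail of $Z$ is \emph{light} if $\E Z<\infty$, \emph{moderate} if $\E Z=\infty$ and $\sum_i p_i^k<\infty$, and \emph{heavy} if $\sum_i p_i^k=\infty$. Note that $\sum_i p_i^k$ is the mean length of the shortest edge out of a vertex.

\subsection{Related work}

The model with one choice is due to Broutin, Devroye, Lugosi and Oliveira \cite{BDLO}, and is a one-sided version of the random graph of Hammond and Sheffield \cite{HS}. Its paths are renewal processes, with renewal sequence given by $r_0=1$ and $r_n=\sum_{i=1}^nq_ir_{n-i}$.

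The closest work is \cite{CDL}, and we know of no later improvement of it. Its two main results, Theorems 6 and 7 there, are stated for $k=2$. They say that $\Lambda_n\to\infty$ almost surely for aperiodic moderate tails, and in probability for heavy tails with $\sum_n r_n^2<\infty$. The last condition fails, for instance, when $q_n=cn^{-3/2}$. The same paper extends the first result to $k$ choices, and shows that heavy tails make $\liminf\Lambda_n$ finite and $(R_n)$ unbounded, almost surely. We borrow two of its ideas: following the shortest edges, and counting edges into leaves before counting the leaves themselves.

Choosing the best of several potential parents is a standard way to model selection in population genetics; see Krone and Neuhauser \cite{KN} and Gonz\'alez Casanova and Span\`o \cite{GS}. Chac\'on et al.\ \cite{Ch} draw the potential parents from several past generations. Our exponential supermartingales adapt the classical computation of fixation probabilities for biased voter dynamics; see \cite{LHN,MGP}.

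Logarithmic growth of $m_n$ corresponds to the critical decay $|x-y|^{-2}$ in one-dimensional long-range percolation. That case was studied by Newman and Schulman \cite{NS}, by Aizenman and Newman \cite{AN} and, for oriented paths, by Marchetti, Sidoravicius and Vares \cite{MSV}. Their constructions of infinite clusters use pointwise lower bounds on the edge probabilities, and nearest-neighbour edges that are present with probability close to one. We assume neither.

\subsection{Results}

Our first theorem characterizes consistency under uniform preferences, with no assumption on $Z$.

\begin{theorem}\label{thm:consistency}
For every $k\ge2$ and every distribution of $Z$, we have $\Lambda_n\to\infty$ in probability if and only if $\E Z=\infty$. We have $\Lambda_n\to\infty$ almost surely if and only if the tail of $Z$ is moderate.
\end{theorem}

To describe the growth of $\Lambda_n$, call a vertex $x$ \emph{persistent} if $D_x$ is infinite. Let $\Pset$ be the set of persistent vertices, and let
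\[
\rho=\PP(0\in\Pset).
\]
Let $\sigma_k$ be the positive solution of $\sigma=1-e^{-k\sigma}$. Then $\sigma_k\ge\sigma_2=0.796\ldots$

\begin{theorem}\label{thm:lln}
Let $Z$ be aperiodic with $\E Z=\infty$. Then $\rho\ge\sigma_k$, and $\limsup_n\Lambda_n/\mu_n\le k\rho$ almost surely. The following are equivalent:
\begin{enumerate}
\item[(a)] $\Lambda_n/\mu_n\to k\rho$ in probability;
\item[(b)] $\PP(R_n=0)\to\rho$;
\item[(c)] $R_n$ converges in probability to a finite random variable;
\item[(d)] $(R_n)_{n\ge1}$ is tight.
\end{enumerate}
If the tail of $Z$ is moderate, then all four hold, and $\Lambda_n/\mu_n\to k\rho$ almost surely.
\end{theorem}

Most of our work goes into proving these properties for heavy tails. The next theorem needs no regularity of the $q_i$, and allows gaps of almost exponential size in the support of $Z$.

\begin{theorem}\label{thm:tight}
Let $Z$ be aperiodic. Suppose that, for some $\epsilon\in(0,1)$,
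\[
\E Z^\epsilon<\infty\qquad\text{and}\qquad m_n\ge\frac8\epsilon\log n\quad\text{for all large }n.
\]
Then $\sup_n\PP(R_n\le-L)=O(L^{-\epsilon^2/28})$ as $L\to\infty$. Hence (a)--(d) hold.
\end{theorem}

The order $\log n$ in this criterion cannot be lowered.

\begin{theorem}\label{thm:counter}
For every $\epsilon\in(0,1/k)$ there is an aperiodic heavy-tailed $Z$ with $\E Z^\epsilon<\infty$ and $\liminf_n m_n/\log n>0$ such that $R_n\to-\infty$ in probability along a subsequence. For this $Z$, each of (a)--(d) fails.
\end{theorem}

For Pareto-type delays, we obtain the exact rate at which the recommendations improve.

\begin{corollary}\label{cor:pareto}
Let $Z$ be aperiodic, and let $p_n$ be regularly varying with index $-\alpha$, where $0<\alpha<1$. Then $(R_n)$ is tight and
\[
\frac{\Lambda_n}{np_n}\to\frac{k\rho}{1-\alpha}\quad\text{in probability}.
\]
With i.i.d.\ uniform preferences, $k\rho\mu_nV_n$ converges in law to a standard exponential variable.
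\end{corollary}

\begin{proof}
We have $\E Z^{\alpha/2}<\infty$. Karamata's theorem gives $\mu_n\sim np_n/(1-\alpha)$, so that $m_n=\mu_n-np_{n+1}=n^{1-\alpha+o(1)}$. Thus Theorem \ref{thm:tight} applies. For $t>0$, bounded convergence gives $\PP(k\rho\mu_nV_n>t)=\E(1-t/(k\rho\mu_n))^{\Lambda_n}\to e^{-t}$.
\end{proof}

\begin{remark}\label{rem:period}
\textsc{Periodic delays.} If the support of $Z$ has greatest common divisor $d$, then each residue class modulo $d$ carries a copy of the model with the aperiodic delay $Z/d$.
\end{remark}

\subsection{Summary}

The table collects the results for aperiodic $Z$ with infinite mean.

\begin{center}
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l||l|p{6.2cm}|}
\hline
& moderate tails & heavy tails\\ \hline\hline
$\Lambda_n\to\infty$ in probability & yes \cite{CDL} & yes (Thm.~\ref{thm:consistency})\\ \hline
$\Lambda_n/\mu_n\to k\rho$ a.s. & yes (Thm.~\ref{thm:lln}) & no, as $\liminf\Lambda_n<\infty$ \cite{CDL}\\ \hline
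$\Lambda_n/\mu_n\to k\rho$ in probability & yes (Thm.~\ref{thm:lln}) & iff $(R_n)$ is tight (Thm.~\ref{thm:lln})\\ \hline
$(R_n)$ is tight & yes \cite{CDL} & yes under the conditions of Thm.~\ref{thm:tight}, but not always (Thm.~\ref{thm:counter})\\ \hline
\end{tabular}
\end{center}

Section \ref{sec:persistent} gives two facts about persistent vertices. Section \ref{sec:right} proves the statements about $R_n$ in Theorems \ref{thm:tight} and \ref{thm:counter}. Section \ref{sec:leaves}, which does not depend on Section \ref{sec:right}, proves Theorems \ref{thm:consistency} and \ref{thm:lln}.

\section{Persistent vertices}\label{sec:persistent}

Let $\F_x$ be the $\sigma$-field generated by the edges out of the vertices $y\le x$. The set $D_x$ is determined by the edges out of the vertices $y>x$, so it is independent of $\F_x$. The sequence $(\IND_{x\in\Pset})_{x\in\Z}$ is a factor of an i.i.d.\ sequence, so it is stationary and ergodic. Intervals of vertices are understood as sets of integers.

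\begin{lemma}\label{lem:rho}
For every distribution of $Z$, we have $\rho\ge\sigma_k$.
\end{lemma}

\begin{proof}
Put $\sigma=\sigma_k$ and $\lambda=k\sigma$, so that $e^{-\lambda}=1-\sigma$. Define
\[
\xi_x=\IND_{x\in D_0},\qquad s_n=\sum_{i=1}^nq_i\xi_{n-i},\qquad M_n=\sum_{x=0}^np_{n+1-x}\,\xi_x .
\]
Then $M_0=1$. For $n\ge1$ we have $M_n-M_{n-1}=\xi_n-s_n$ and $\PP(\xi_n=0\mid\F_{n-1})=(1-s_n)^k$.

A Poisson variable $X$ with mean $\lambda$ satisfies $\E[X\mid X\ge1]=k$. By Jensen's inequality, for $s\in[0,1]$,
\[
e^{-\lambda s}=\E(1-s)^X\ge e^{-\lambda}+\sigma(1-s)^k .
\]
At $s=s_n$, the right-hand side equals $\E[e^{-\lambda\xi_n}\mid\F_{n-1}]$. Hence $e^{-\lambda M_n}$ is a supermartingale. If $D_0$ is finite, then $M_n\to0$. Fatou's lemma gives $1-\rho\le e^{-\lambda}=1-\sigma$.
\end{proof}

For an integer $L\ge1$, define the stopping time $\tau_L=\inf\{t:(t-L,t]\subset D_0\}$.

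\begin{lemma}\label{lem:fill}
Let $Z$ be aperiodic. Almost surely on $\{0\in\Pset\}$, every $\tau_L$ is finite. If also $\sum_ip_i^k<\infty$, then almost surely on $\{0\in\Pset\}$ the set $D_0$ contains all large integers.
\end{lemma}

\begin{proof}
Let $H$ be the set of finite sums of elements of the support of $Z$, including $0$. By aperiodicity, $(s,s+L]\subset H$ for some $s\ge0$. With some probability $c>0$, every vertex of $H\cap[1,s+L]$ has an edge into $H$, and then $(s,s+L]\subset D_0$. By translation,
\[
\PP(\tau_L<\infty\mid\F_x)\ge c\,\IND_{x\in D_0}.
\]
By L\'evy's zero--one law, the left-hand side tends to $\IND_{\tau_L<\infty}$ as $x\to\infty$. This proves the first claim.

Suppose that $\tau_L<\infty$ and that, for every $j\ge1$, the vertex $\tau_L+j$ has an edge of length less than $j+L$. By induction on $j$, all these vertices are in $D_0$. Given $\F_{\tau_L}$, the condition on the edges fails with probability at most $\sum_{i>L}p_i^k$. Letting $L\to\infty$ proves the second claim.
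\end{proof}

\section{The rightmost leaf}\label{sec:right}

\subsection{Reduction to paths with bounded steps}

Let $\delta(h,n)$ be the probability that no path from a given vertex covers a distance of at least $n$ using only edges of length at most $h$. It is non-increasing in $h$ and in $k$. The next lemma approaches the target one dyadic scale at a time, as in Kleinberg's analysis of greedy routing \cite{Kl}.

\begin{lemma}\label{lem:steer}
For all integers $\ell\ge0$ and $n\ge1$, we have $\PP(R_n\le-2^\ell)\le\sum_{j\ge\ell}\delta(2^j,2^j)$.
\end{lemma}

\begin{proof}
By translation, the left-hand side is the probability that $T=T_{n+2^\ell}$ misses $[1,2^\ell]$. On this event there is a $j\ge\ell$ such that $T$ meets $(2^j,2^{j+1}]$ and misses $[1,2^j]$.

Fix $j$, and let $X$ be the largest element of $T\cap(2^j,2^{j+1}]$, if there is one. A path from $X$ that covers distance $2^j$ with steps of length at most $2^j$ must visit $[1,2^j]$. Since $\{X=x\}$ is independent of $\F_x$, this value of $j$ contributes at most $\delta(2^j,2^j)$.
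\end{proof}

\begin{remark}\label{rem:greedy}
\textsc{Regular tails.} Suppose that $m_h>0$, and follow at each vertex the first edge of length at most $h$. Each step is blocked with probability at most $p_h^k$, and otherwise has mean length at least $m_h$. Wald's identity gives $\delta(h,h)\le2hp_h^k/m_h$. This already proves tightness in the setting of Corollary \ref{cor:pareto}. It also does so when $q_n=\Theta(n^{-1}(\log n)^{-1-\beta})$ with $\beta>2/(k-1)$, where no positive moment is finite.
\end{remark}

The bound in Remark \ref{rem:greedy} is too weak for Theorem \ref{thm:tight}, and we replace it by two complementary estimates. By monotonicity in $k$, we take $k=2$ until the end of Section \ref{sec:proofTight}.

\subsection{When long edges are rare}

\begin{lemma}\label{lem:rare}
Let $Z$ be aperiodic and let $A\ge1$. The following holds for all large integers $h$. If $p_h\le h^{-2/3}$ and $m_h\ge4(A+1)\log h$, then $\delta(h,n)\le h^{-1/4}$ for all $1\le n\le h^A$.
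\end{lemma}

\begin{proof}
Put $\zeta_x=0$ for $x\le0$. For $x\ge1$, put $\zeta_x=0$ if some path with steps of length at most $h$ leads from $x$ to a leaf, and $\zeta_x=1$ otherwise. Thus $\delta(h,n)=\PP(\zeta_n=1)$. Let $\pi=\PP(Z>h)$, and define
\[
t_x=\sum_{i=1}^h\PP(Z=i\mid Z\le h)\,\zeta_{x-i},\qquad
M_x=\sum_{i=1}^h\PP(Z\ge i\mid Z\le h)\,\zeta_{x+1-i}.
\]
For $x\ge1$ we have $M_x-M_{x-1}=\zeta_x-t_x$ and $\PP(\zeta_x=1\mid\F_{x-1})=(t_x+\pi(1-t_x))^2$.

\medskip\noindent\emph{Step 1: a supermartingale.} Let
\[
Y_x=\tfrac14(\zeta_x-t_x)+\tfrac1{20}|\zeta_x-t_x| .
\]
Write $t=t_x$ and $\Delta=2\pi t(1-t)+\pi^2(1-t)^2$. Given $\F_{x-1}$, the variable $Y_x$ equals $0.3(1-t)$ with probability $t^2+\Delta$, and equals $-0.2t$ otherwise. By convexity, $e^{0.3u}\le1+0.35u$ and $e^{-0.2u}\le1-0.18u$ for $u\in[0,1]$. Therefore, once $\pi\le1/70$,
\begin{align*}
\E[e^{Y_x}\mid\F_{x-1}]-1
&\le0.35(t^2+\Delta)(1-t)-0.18(1-t^2-\Delta)t\\
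&\le t(1-t)(0.17t-0.18)+0.35\Delta\\
&\le(0.7\pi-0.01)\,t(1-t)+\pi^2\ \le\ \pi^2 .
\end{align*}
Put $w=2h\lceil\log^2h\rceil$. For each $y\ge0$, the maximal inequality for non-negative supermartingales gives
\begin{equation}\label{eq:max}
\PP\Big(\max_{y<x\le y+w}\ \sum_{j=y+1}^xY_j\ge(A+1)\log h\Big)\le e^{w\pi^2}h^{-A-1}.
\end{equation}

\medskip\noindent\emph{Step 2: long excursions are unlikely.} Call $y$ \emph{clean} if $\zeta$ vanishes on $(y-h,y]$. Suppose that $y\ge0$ is clean and that no vertex of $(y,y+w]$ is clean. We claim that the event in \eqref{eq:max} occurs. Since $M_y=0$,
\begin{equation}\label{eq:sumY}
\sum_{j=y+1}^xY_j=\frac{M_x}4+\frac1{20}\sum_{j=y+1}^x|\zeta_j-t_j| .
\end{equation}
If $\zeta\equiv1$ on $(x-h,x]$ for some $x\in(y,y+w]$, then $M_x=\E[Z\mid Z\le h]\ge m_h$, and the claim follows.

Otherwise, $\zeta$ is not constant on any interval of $h$ vertices in $(y,y+w]$. By aperiodicity, there is an $s\ge1$ such that both $s$ and $s+1$ are sums of elements of the support of $Z$. Let $q_*$ be the smallest positive number among $q_1,\dots,q_{s+1}$, and assume that $h>s$. Split $(y,y+w]$ into blocks of $2h$ vertices. The first half of each block contains vertices $j,j+1$ with $\zeta_j\ne\zeta_{j+1}$. From $j+s+1$, one can get to each of these two vertices by subtracting elements of the support. Along one of the two routes, $\zeta$ changes value. So the block contains an $x$ with $\zeta_x\ne\zeta_{x-i}$ for some $i\le s+1$ with $q_i>0$. For this $x$ we have $|\zeta_x-t_x|\ge q_*$. Summing over blocks, \eqref{eq:sumY} at $x=y+w$ is at least $(q_*/20)\log^2h$. This proves the claim for large $h$.

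\medskip\noindent\emph{Step 3: conclusion.} Suppose that $\zeta_n=1$. The vertex $0$ is clean and $n$ is not, so there is a last clean vertex $y$ in $[0,n]$, and $y<n$. Then $\zeta_{y+1}=1$, so both edges out of $y+1$ are longer than $h$. The case $y>n-w$ therefore has probability at most $w\pi^2$. If $y\le n-w$, then Step 2 applies. A union bound over $y$ gives
\[
\delta(h,n)\le w\pi^2+ne^{w\pi^2}h^{-A-1}.
\]
Since $w\pi^2\le2h^{-1/3}\lceil\log^2h\rceil$ and $n\le h^A$, this is at most $h^{-1/4}$ for large $h$.
\end{proof}

\subsection{When long edges are plentiful}

For an integer $b\ge1$, let
\[
\nu_b=\PP(b\le Z<2b),\qquad\kappa_b=\sum_{i=1}^bp_i^2,\qquad Q_b=\frac{b\nu_b}{\kappa_b}.
\]
The \emph{chain} from a vertex is the path that always takes the shorter edge. Roughly speaking, a chain meets $Q_b$ edges with length in $[b,2b)$ while it travels a distance $b$. When $Q_b$ is large, we can use these edges to run several paths side by side and replace those that get stuck.

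\begin{lemma}\label{lem:plenty}
For every integer $N\ge2$ there is a constant $C_N$ such that, for all $b,n\ge1$ with $Q_b>0$,
\[
\delta(2b,n)\le C_N\big(Q_b^{-1/4}+nQ_b^{-N/4}\big).
\]
\end{lemma}

\begin{proof}
Reflect the line, so that edges point to the right. Write $Q=Q_b$ and $\eta=1/(4N^2)$. We may assume that $Q$ is large in terms of $N$. Implied constants depend only on $N$.

\medskip\noindent\emph{Step 1: parameters.} Some real interval $I\subset[b,2b)$ of length $\eta b$ satisfies $\PP(Z\in I)\ge\eta\nu_b$. Cut $I$ at the quantiles of the law of $Z$ given $Z\in I$. This gives closed intervals $I_1,\dots,I_{N+1}\subset I$, which may share endpoints or be single points, such that
\begin{equation}\label{eq:quantiles}
\PP(Z\in I_i)\ge\frac{\eta\nu_b}{N+1},\qquad
0\le z'-z\le\eta b\quad\text{for }z\in I_i,\ z'\in I_j,\ i<j .
\end{equation}
Let $n_1=\lceil Q^{1/4}/\nu_b\rceil$ and $n_2=n_1\lceil Q^{1/2}\rceil$. Let $S_j$ be the distance covered by a chain in $j$ steps. A step truncated at $b$ has mean $\kappa_b$, so Markov's inequality gives $\PP(S_j>\eta b)\le j\kappa_b/(\eta b)$. In particular,
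\begin{equation}\label{eq:short}
\PP(S_{n_1}>\eta b)=O(Q^{-3/4}),\qquad\PP(S_{2n_2}>\eta b)=O(Q^{-1/4}).
\end{equation}
Let $w$ be the least integer with $\PP(S_{n_1}>w)\le Q^{-1/4}$. Then $1\le w\le\eta b$ and $\PP(S_{n_1}\ge w)>Q^{-1/4}$. Thus $S_{n_2}/w$ dominates a binomial variable with mean at least $Q^{1/4}$. By Chebyshev's inequality,
\begin{equation}\label{eq:long}
\PP\big(S_{n_2}<(N^2+2)w\big)=O(Q^{-1/4}).
\end{equation}

\medskip\noindent\emph{Step 2: the construction.} We build successive generations of at most $N$ vertices. Generation $0$ consists of the starting vertex. Given a generation $x_1<\dots<x_r$, each member runs a \emph{trial}.
\begin{itemize}
\item The trial of $x_i$ searches the chain from $x_i$ for the earliest vertex in $[x_i,x_i+w]$ whose first edge has length in $I_i$.
\item The trial of $x_r$ also searches its chain for the earliest vertex in $[x_r+(N^2+2)w,\,x_r+\eta b]$ whose first edge has length in $I_{r+1}$.
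\end{itemize}
Here the first edge of $x$ is the one of length $Z_x^{(1)}$. A trial \emph{fails}, and gives no children, if one of its searches finds nothing. Otherwise its \emph{children} are the endpoints of the edges found. So a successful trial gives one child if $i<r$, and two if $i=r$. The next generation consists of the $N$ rightmost children, or of all children if there are fewer.

The trial of $x_i$ inspects only edges out of its \emph{territory}, which is $[x_i,x_i+w]$ for $i<r$ and $[x_r,x_r+\eta b]$ for $i=r$. Suppose that this territory has not been inspected before. The pairs of edge lengths along a chain are i.i.d. By \eqref{eq:quantiles}, the probability that none of $n_1$ given consecutive chain vertices has a suitable first edge is at most $\exp(-\eta Q^{1/4}/(N+1))$. Apply this to the first $n_1$ vertices and, for the second search, to the $n_1$ vertices starting at step $n_2$. Together with the definition of $w$, \eqref{eq:short} and \eqref{eq:long}, this bounds the conditional probability of failure by some $\beta=O(Q^{-1/4})$.

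We \emph{stop} as soon as a trial fails in one of the first $N$ generations, or $N$ trials fail within $N^2$ consecutive generations.

\medskip\noindent\emph{Step 3: territories are disjoint.} We show by induction that every generation formed before we stop has the following properties.
\begin{enumerate}
\item[(i)] It is non-empty, and its members have a common ancestor at most $N^2$ generations earlier.
\item[(ii)] If two members $x<x'$ have their last common ancestor $a$ generations earlier, then
\[
(N^2+2-a)w\le x'-x\le2a\eta b .
\]
\end{enumerate}
Together, these imply that any two members $x<x'$ satisfy
\begin{equation}\label{eq:spacing}
2w\le x'-x\le b/2 .
\end{equation}

Assume (i) and (ii) for all generations before generation $g$. By \eqref{eq:quantiles}, two siblings are between $(N^2+1)w$ and $2\eta b$ apart. For parents $x_i<x_j$, the difference between a child of $x_j$ and the child of $x_i$ lies between $x_j-x_i-w$ and $x_j-x_i+2\eta b$. By \eqref{eq:spacing} it is positive, so children appear in the same order as their parents. This gives (ii) for generation $g$.

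For $g\le N$, property (i) is clear, because no trial has failed. For $g>N$, the preceding $\min(g,N^2)$ generations contain fewer than $N$ failures. They also contain a run of $N$ consecutive generations with no failure: the first $N$ generations if $g\le N^2$, and a run given by the pigeonhole principle otherwise. Consider the rightmost member at the start of this run. During the run, its offspring occupy the rightmost places, and their number grows by one per generation until it equals $N$. So the generation after the run has $N$ members, all offspring of this one vertex. Each later failure reduces the size by at most one. This gives (i).

By \eqref{eq:spacing}, the territories within a generation are disjoint. The next generation lies in $[x_1+b,\infty)$, and $x_1+b>x_r+\eta b$. Hence no territory has been inspected by an earlier trial.

\medskip\noindent\emph{Step 4: conclusion.} Given the past, each trial fails with probability at most $\beta$. Any $N^2$ consecutive generations contain at most $N^3$ trials. So the probability that we stop before forming generation $n$ is at most $N^2\beta+n(N^3\beta)^N$. A member of generation $n$ is at distance at least $nb\ge n$ from the start, and is reached by edges shorter than $2b$.
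\end{proof}

\subsection{Tightness}\label{sec:proofTight}

It remains to show that one of the two lemmas always applies.

\begin{proof}[Proof of Theorem \ref{thm:tight}]
Since $\E Z^\epsilon<\infty$, we have $p_i\le i^{-\epsilon}$ for all large $i$. By Lemma \ref{lem:steer}, it suffices to prove that $\delta(K,K)=O(K^{-\epsilon^2/28})$ for $K=2^\ell$ as $\ell\to\infty$. Let $h_0$ be the power of two in $[K^\epsilon,2K^\epsilon)$.

Suppose first that $p_h\le h^{-2/3}$ for some $h\in[h_0,K]$. Lemma \ref{lem:rare} applies with $A=1/\epsilon$, because $4(A+1)\le8/\epsilon$ and $K\le h^A$. It gives
\[
\delta(K,K)\le\delta(h,K)\le K^{-\epsilon/4}.
\]

Now suppose that $p_h>h^{-2/3}$ for all $h\in[h_0,K]$. For large $K$ we have $p_{h_0}\ge2K^{-\epsilon}\ge2p_K$, so $\PP(h_0\le Z<K)\ge p_{h_0}/2$. Hence some power of two $h\in[h_0,K/2]$ satisfies
\[
\nu_h\ge\frac{p_{h_0}}{2\ell}\ge\frac{p_h}{2\ell}.
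\]
Let $b$ maximize $b\nu_b$ over the powers of two in $[1,h]$. Then
\[
\mu_h\le\sum_{j\ge0:\,2^j<h}2^{j+1}\nu_{2^j}+hp_h\le4\ell\,b\nu_b .
\]
Moreover, $\mu_h\ge hp_h\ge h^{1/3}$. Splitting the sum at $h^{1/6}$, we get
\[
\kappa_b\le\sum_{i=1}^hp_i^2\le h^{1/6}+h^{-\epsilon/6}\mu_h\le2h^{-\epsilon/6}\mu_h .
\]
Thus $Q_b\ge h^{\epsilon/6}/(8\ell)\ge K^{\epsilon^2/7}$ for large $K$. Since $2b\le K$, Lemma \ref{lem:plenty} with $N=\lceil56/\epsilon^2\rceil$ gives
\[
\delta(K,K)\le\delta(2b,K)\le C_N\big(K^{-\epsilon^2/28}+K^{-1}\big).
\]
This proves the tail bound. Finally, $m_n\to\infty$ means that $\E Z=\infty$, so Theorem \ref{thm:lln} gives (a)--(d).
\end{proof}

\subsection{Failure of tightness}

\begin{proof}[Proof of Theorem \ref{thm:counter}]
Fix $\theta\in(\epsilon,1/k)$ and let $C=4k/(1-k\theta)$. Take a large integer $b_1$, and define
\[
b_{j+1}=\big\lceil\exp(Cb_j^{1-\theta})\big\rceil,\qquad q_{b_j}=b_j^{-\theta},\qquad q_1=1-\sum_jb_j^{-\theta}\ge\frac12 .
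\]
All other $q_i$ are zero. This law is aperiodic and has $\E Z^\epsilon<\infty$. It is heavy-tailed because $b_jp_{b_j}^k\to\infty$. For $b_j\le n<b_{j+1}$, we have $m_n\ge b_j^{1-\theta}\ge(\log n)/C$.

Put $h=b_j$ and $n=\lfloor b_{j+1}/3\rfloor$, and let $j\to\infty$. Note that $m_h\sim(\log b_{j+1})/C$. Call $y$ a \emph{barrier} if no edge of length at most $h$ goes from $[y,\infty)$ to $(-\infty,y)$. Since $1-u\ge e^{-2u}$ on $[0,1/2]$, this event has probability
\[
\PP(Z>h)^k\prod_{i=2}^h\big(1-\PP(i\le Z\le h)\big)^k
\ge b_{j+1}^{-k\theta}e^{-2km_h}=b_{j+1}^{-(1+k\theta)/2+o(1)} .
\]
It depends only on the edges out of $[y,y+h)$. So the vertices $1,h+1,2h+1,\dots$ are barriers independently. There are $b_{j+1}^{1-o(1)}$ of them in $[1,n]$, and $(1+k\theta)/2<1$. Hence $[1,n]$ contains a barrier with probability tending to one.

A path from $n$ to $[-n,0]$ has steps of length at most $2n<b_{j+1}$, and therefore at most $h$. It cannot cross a barrier. Thus $\PP(R_n\ge-n)\to0$ along this subsequence. By Theorem \ref{thm:lln}, each of (a)--(d) fails.
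\end{proof}

\section{Number of leaves}\label{sec:leaves}

\subsection{Counting edges into leaves}

In Sections 4.1 and 4.2 we assume that $\E Z=\infty$, so that $\mu_n\to\infty$. For $x\ge1$, let $X_x$ be the number of edges from $x$ to leaves. It is binomial with parameters $k$ and $p_x$. For a set $\A\subset\Z$, put
\[
J_n(\A)=\sum_{x=1}^n\IND_{x\in\A}X_x .
\]
Let $G_n$ be the number of edges from $[1,n]$ to leaves that share their endpoint with another edge out of a positive vertex. Then
\begin{equation}\label{eq:sandwich}
J_n(T_n)-G_n\le\Lambda_n\le J_n(T_n).
\end{equation}

\begin{lemma}\label{lem:collisions}
We have $\E G_n=o(\mu_n)$. If the tail of $Z$ is moderate, then $G_n/\mu_n\to0$ almost surely.
\end{lemma}

\begin{proof}
A given edge out of $x$ ends at the leaf $-i$ with probability $q_{x+i}$. Independently, some other edge out of a positive vertex ends there with probability at most $kp_{i+1}$. Also, $\sum_{i\ge0}\sum_{x=1}^nq_{x+i}=\mu_n$. So, for every integer $M\ge1$,
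\[
\E G_n\le k^2\sum_{i\ge0}p_{i+1}\sum_{x=1}^nq_{x+i}\le k^2(M+p_M\mu_n).
\]
Taking $M=\lceil\sqrt{\mu_n}\rceil$ proves the first claim. For moderate tails, $p_M=O(M^{-1/k})$, and so $\E G_n=O(\mu_n^{1-1/(2k)})$. The Borel--Cantelli lemma gives $G_n/\mu_n\to0$ along $n_i=\min\{n:\mu_n\ge2^i\}$. Since $G_n$ is non-decreasing, the convergence holds along all $n$.
\end{proof}

\begin{lemma}\label{lem:ergodic}
Let $\A=\{x\in\Z:D_x-x\in\mathcal B\}$, where $\mathcal B$ is a measurable family of sets of integers. Then $J_n(\A)/\mu_n\to k\PP(0\in\A)$ almost surely.
\end{lemma}

\begin{proof}
By the ergodic theorem, $|\A\cap[1,n]|/n\to\PP(0\in\A)$ almost surely. The weights $p_x$ are non-increasing and have infinite sum, so summation by parts gives
\[
\frac1{\mu_n}\sum_{x=1}^np_x\IND_{x\in\A}\to\PP(0\in\A)\quad\text{almost surely}.
\]
For $x<y$, the variable $X_x$ is independent of $(\IND_{x\in\A},\IND_{y\in\A},X_y)$. The variables $\IND_{x\in\A}(X_x-kp_x)$ are therefore centred and orthogonal, and their sum over $[1,n]$ has variance at most $k\mu_n$. Chebyshev's inequality and the Borel--Cantelli lemma prove the lemma along $n_i=\min\{n:\mu_n\ge i^2\}$. This suffices, because $J_n(\A)$ is non-decreasing and $\mu_{n_{i+1}}/\mu_{n_i}\to1$.
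\end{proof}

\subsection{The law of large numbers}

\begin{proof}[Proof of Theorem \ref{thm:lln}]
The bound on $\rho$ is Lemma \ref{lem:rho}.

\medskip\noindent\emph{Almost sure statements.} For $M\ge1$, let
\[
\A_M^+=\{x:D_x\cap[x+M,\infty)\ne\emptyset\},\qquad
\A_M^-=\{x:[x+M,\infty)\subset D_x\}.
\]
Within $[1,n-M]$, the set $T_n$ lies between $\A_M^-$ and $\A_M^+$. Hence
\[
J_n(\A_M^-)-kM\le J_n(T_n)\le J_n(\A_M^+)+kM .
\]
As $M\to\infty$, we have $\PP(0\in\A_M^+)\downarrow\rho$. So \eqref{eq:sandwich} and Lemma \ref{lem:ergodic} give $\limsup\Lambda_n/\mu_n\le k\rho$ almost surely. For moderate tails, Lemma \ref{lem:fill} shows that $\PP(0\in\A_M^-)\uparrow\rho$. Then \eqref{eq:sandwich} and Lemmas \ref{lem:collisions} and \ref{lem:ergodic} give the matching lower bound.

\medskip
We turn to the equivalences. For $n\ge0$, put
\[
e_n=\PP(0\notin\Pset,\ n\in D_0),\qquad f_n=\PP(0\in\Pset,\ n\notin D_0).
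\]
We have $e_n\le\PP(n\le\sup D_0<\infty)\to0$. For $n\ge1$, also $\PP(R_n=0)=\PP(n\in D_0)=\rho+e_n-f_n$. Thus (b) says exactly that $f_n\to0$. We will use the fact that $\sum_{x=1}^np_xc_{n-x}=o(\mu_n)$ whenever $c_n\to0$.

\medskip\noindent\emph{(d) implies (b).} Suppose that $\tau_L=t<n$ and $n\notin D_0$. Then $n$ reaches no vertex of $(t-L,t]$. The latter event is independent of $\F_t$ and has probability $\PP(R_{n-t}\le-L)$. By Lemma \ref{lem:fill},
\[
f_n\le\PP(n\le\tau_L<\infty)+\sup_j\PP(R_j\le-L).
\]
Let $n\to\infty$ and then $L\to\infty$.

\medskip\noindent\emph{(b) implies (c).} Let $\Lset_\infty$ be the set of leaves that receive an edge from a positive persistent vertex. Positive persistent vertices exist almost surely, since $\rho>0$. Every vertex reached from a persistent vertex is persistent, so $\Lset_\infty$ is almost surely non-empty.

By (b), $\IND_{x\in T_n}\to\IND_{x\in\Pset}$ in probability for each $x$. Each leaf receives finitely many edges almost surely, since their mean number is at most $k$. Hence $\IND_{i\in\Lset_n}\to\IND_{i\in\Lset_\infty}$ in probability for each leaf $i$. It follows that $R_n\to\max\Lset_\infty$ in probability. Clearly (c) implies (d).

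\medskip\noindent\emph{(b) implies (a).} Since $X_x$ is independent of $D_x$,
\[
\E|J_n(T_n)-J_n(\Pset)|\le k\sum_{x=1}^np_x(e_{n-x}+f_{n-x})=o(\mu_n).
\]
Now apply \eqref{eq:sandwich}, Lemma \ref{lem:collisions}, and Lemma \ref{lem:ergodic} with $\A=\Pset$.

\medskip\noindent\emph{(a) implies (b).} Fatou's lemma gives $\E\Lambda_n\ge(k\rho-o(1))\mu_n$. On the other hand,
\[
\E\Lambda_n\le\E J_n(T_n)=k\sum_{x=1}^np_x(\rho+e_{n-x}-f_{n-x}).
\]
Therefore $\sum_{x=1}^np_xf_{n-x}=o(\mu_n)$. Summing over $n\le2N$ gives $\mu_N\sum_{j=0}^Nf_j=o(N\mu_{2N})$. As $\mu_{2N}\le2\mu_N$, we get $\sum_{j=0}^Nf_j=o(N)$.

Let $B_n=\{0\in\Pset,\ n\notin D_0\}$. On $B_n$, each $x\in[1,n]$ satisfies $n\notin D_x$ or $x\notin D_0$. Hence
\[
\E\big[\IND_{B_n}\,|\Pset\cap[1,n]|\big]\le\sum_{x=1}^n(f_{n-x}+f_x)=o(n).
\]
By the ergodic theorem in $L^1$, the left-hand side is $n\rho f_n+o(n)$. Since $\rho>0$, we conclude that $f_n\to0$.
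\end{proof}

\subsection{Divergence for every delay with infinite mean}

\begin{proof}[Proof of Theorem \ref{thm:consistency}]
The two necessity statements are in \cite{CDL}, and we recall the reasons. If $\E Z<\infty$, then $\sup_n\Lambda_n\le\sum_{x\ge1}X_x$, which has finite mean. If $\sum_ip_i^k=\infty$, then by the second Borel--Cantelli lemma infinitely many $n$ send all their edges to leaves, and these have $\Lambda_n\le k$. Almost sure divergence for moderate tails follows from Theorem \ref{thm:lln} and Remark \ref{rem:period}.

It remains to prove divergence in probability when $\E Z=\infty$. In this case the renewal theorem \cite{EFP} states that $r_n\to0$, whatever the period of $Z$.

Start a walker at $n$ and let it read a sequence of independent copies of $Z$. When the walker is at $x$ and reads $z$, it moves to $x-z$ if $x-z\ge1$. Otherwise it \emph{records} the leaf $x-z$ and stays at $x$. We couple the walker with the graph as follows. The first two values read at $x$ are $Z_x^{(1)}$ and $Z_x^{(2)}$, and any further values are independent of the graph.

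Let $B_j$ be the $j$-th recorded leaf, let $A_j$ be the position from which it is recorded, and put $A_0=n$. Condition on the history up to the $(j-1)$-th record, and suppose that $A_{j-1}=a$. For $1\le x\le a$ and $i\ge0$, the pair $(A_j,B_j)$ then equals $(x,-i)$ with probability $r_{a-x}q_{x+i}$. Writing $\PP'$ for this conditional probability, we get, for $M\le a$,
\[
\PP'(A_j\le M)\le\sum_{x=1}^Mr_{a-x},\qquad
\PP'(A_j=a)=p_a,\qquad
\PP'(B_j=-i)\le r_{a+i}.
\]
The last bound comes from the recursion that defines $r_{a+i}$. As $a\to\infty$ with $M$ fixed, all three right-hand sides tend to zero, the last one uniformly in $i$.

Fix $\ell\ge1$. The first bound and induction on $j$ show that $A_j\to\infty$ in probability as $n\to\infty$, for each $j\le\ell$. The other two bounds then show that, with probability tending to one, $A_1>\dots>A_\ell$ and $B_1,\dots,B_\ell$ are distinct. On this event, the walker reads at most two values at each vertex up to the $\ell$-th record. It has therefore used only edges of the graph, and $B_1,\dots,B_\ell\in\Lset_n$. Thus $\PP(\Lambda_n\ge\ell)\to1$.
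\end{proof}

\section{Conclusion}

With two or more choices and uniform preferences, an infinite mean delay is exactly what weak consistency requires. For aperiodic delays that have moderate tails or satisfy the conditions of Theorem \ref{thm:tight}, the $n$-th recommendation is the best of about $k\rho\,\E\min(Z,n)$ topics. The expected number of suggestions drawn directly from the initial pool up to time $n$ is $k\,\E\min(Z,n)$. So in these cases the recommendation takes into account an asymptotic fraction $\rho>0.79$ of them.

\subsection{Open problems}

We have not obtained an explicit necessary and sufficient condition on $(q_i)$ for tightness. Theorems \ref{thm:tight} and \ref{thm:counter} identify $\log n$ as the right order for a criterion based on $m_n$, but they leave the best constant open.

We also do not know whether the moment assumption in Theorem \ref{thm:tight} can be dropped, that is, whether $m_n/\log n\to\infty$ alone implies tightness. Theorems \ref{thm:consistency} and \ref{thm:lln} need no finite moment. For laws with no finite positive moment, however, our only tightness criterion is the one that follows from Lemma \ref{lem:steer} and Remark \ref{rem:greedy}.

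\end{document}
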